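\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,bm}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\Hi}{\mathcal{H}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\bm{1}}
\newcommand{\al}{\bm{\alpha}}
\newcommand{\de}{\bm{\delta}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Lap}{\operatorname{Lap}}
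\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Graph splitting methods:\\
A short proof of strong convergence for linear subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arag\'on-Artacho, Bauschke, Campoy and L\'opez-Pastor [arXiv:2505.16564] proved that graph splitting methods applied to closed linear subspaces converge strongly, and they found the limits explicitly. We give a short proof of their theorem, for both the reduced and the full method, which assumes only the projection theorem in Hilbert space. The fixed point sets and the projections onto them are obtained as by-products. We also discuss variable relaxation parameters.
\end{abstract}

\section{Introduction}

Let $U_1,\ldots,U_n$ be closed linear subspaces of a real Hilbert space $\Hi$. This note concerns the feasibility problem
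\begin{equation}\tag{P}\label{eq:P}
\text{find } x\in U:=U_1\cap\cdots\cap U_n,
\end{equation}
which asks for a zero of the sum of the normal cones of the $U_i$. Splitting methods approach~\eqref{eq:P} through the individual projectors $P_{U_i}$. The classical example, for $n=2$, is the Douglas--Rachford method~\cite{LM}. Ryu~\cite{Ryu} found a scheme for $n=3$, and Malitsky and Tam~\cite{MT} one for every $n$. Bredies, Chenchene and Naldi~\cite{BCN} then placed these schemes in a single family, indexed by a graph and a spanning subgraph. Each member updates a vector $\bm v^k$ of \emph{governing variables} with the help of \emph{shadow variables} $x_i^k\in U_i$.

The general theory guarantees weak convergence to some solution. For subspaces, strong convergence and formulas for the limits were obtained for several particular schemes in~\cite{BSW,BMSW}. Arag\'on-Artacho, Bauschke, Campoy and L\'opez-Pastor~\cite[Theorems~4.7 and~4.8]{ABCL} treated the whole family. They exhibited a vector $\al\in\R^{n-1}$ and a subspace $E\subseteq\Hi^{n-1}$ such that
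\[
x_i^k\to\widetilde u:=\frac{1}{\norm{\al}^2}P_U\Big(\sum_{j=1}^{n-1}\alpha_jv_j^0\Big)
\quad\text{and}\quad
\bm v^k\to(\alpha_1\widetilde u,\ldots,\alpha_{n-1}\widetilde u)+P_E\bm v^0
\]
in norm. They also proved the analogous statement for the \emph{full} method, which carries $n$ more governing variables than the \emph{reduced} method just described.

Their proof has two stages. The first regards the algorithms as degenerate preconditioned proximal point methods~\cite{BCLN} for an operator on $\Hi^{2n-1}$ that is maximally monotone by~\cite{BCN}. The results of~\cite{BMSW} on linear relations and seminorm projections then give convergence to projections onto fixed point sets. The second stage computes these sets and projections, by means of Moore--Penrose inverses and formulas for the projectors onto sums and intersections of subspaces.

The first stage can be shortened with other known results. Tam~\cite{Tam} verifies directly that operators of this type are averaged. Bartz, Bauschke and Gao~\cite{BBG}, extending~\cite{BBR}, show that the relaxed iterates of a linear nonexpansive operator converge strongly to the projection of the starting point onto its fixed points. Their proof relies on the Krasnosel'ski\u{\i}--Mann theorem and on the fact that a monotone linear operator and its adjoint have the same kernel. Working with the iteration operator itself, Dao, Tam and Truong~\cite[Theorem~3.9]{DTT} have recently proved strong convergence for linear relations in a wider class of splitting schemes.

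The proof given here uses none of these convergence theorems, and it merges the two stages. We write the reduced method as $\bm v^{k+1}=\bm v^k-\theta S\bm v^k$ and subtract the claimed limit from $\bm v^0$. A sum of squares over the edges shows that any vector orthogonal to $\ran S$ has equal shadows. Two inner products show that the remainder is orthogonal to all such vectors. The remainder therefore lies in the closure of $\ran S$, where the same sum of squares forces the iterates to zero. The full method follows by a change of variables. Monotone operator theory, preconditioners, weak convergence, the adjoint of $S$ and the calculus of projectors are not needed.

The contribution is this arrangement, since the individual ingredients have precedents. The linear system~\eqref{eq:system} for the shadows comes from~\cite{BCN}. It is used for subspaces in~\cite[Section~3]{AL}, together with the matrix form of~\eqref{eq:B}. Lemma~\ref{lem:key}\ref{it:energy} is a linear instance of the averagedness estimates in~\cite{BCN,Tam}, and the other two parts of that lemma reprove facts from~\cite{ABCL}. Passing from the range of an operator to its closure is the device of Riesz's proof of the mean ergodic theorem~\cite{Riesz}, and it is applied to relaxed iterations in~\cite{BBG}. The change of variables is the reduction introduced in~\cite{BCLN}.

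Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:framework} describes the algorithms and proves the one lemma that we need. Section~\ref{sec:linear} contains the two convergence theorems, followed by some consequences, and Section~\ref{sec:concl} closes the note.

\section{Preliminaries}\label{sec:prelim}

Bold letters denote elements of $\Hi^m$ or $\R^m$, and $\Hi^m$ carries the inner product $\ip{\bm x}{\bm y}=\sum_i\ip{x_i}{y_i}$. An arrow always means convergence in norm. We set $\U:=U_1\times\cdots\times U_n$, so that $\U^\perp=U_1^\perp\times\cdots\times U_n^\perp$.

\subsection{Linear operators}

A matrix $K\in\R^{p\times m}$ acts on $\Hi^m$ by $(K\bm x)_i:=\sum_jK_{i,j}x_j$. The adjoint of this action is that of the transpose $K^*$. In particular, for $\bm a\in\R^m$, $u\in\Hi$ and $\bm x\in\Hi^m$,
\[
\bm au=(a_1u,\ldots,a_mu)\quad\text{and}\quad\bm a^*\bm x=\sum_{j=1}^ma_jx_j.
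\]
We write $\one:=(1,\ldots,1)\in\R^n$. Apart from elementary linear algebra, the following is the only result that we take for granted.

\begin{fact}[Projection theorem]\label{fact:proj}
Let $V$ be a linear subspace of a Hilbert space. Then $V^{\perp\perp}=\overline V$. If $V$ is closed, the projector $P_V$ is linear and continuous, and $x=P_Vz$ if and only if $x\in V$ and $z-x\in V^\perp$.
\end{fact}

\subsection{Graphs}

We work under the hypotheses of~\cite{ABCL}.

\begin{assumption}\label{as:graphs}
The directed graph $G$ has nodes $1,\ldots,n$, where $n\geq2$, and its edge set $\E$ consists of pairs $(h,i)$ with $h<i$. The graph $G'$ has the same nodes and edge set $\E'\subseteq\E$, and it is connected when orientations are ignored. The matrix $Z\in\R^{n\times(n-1)}$ satisfies $ZZ^*=\Lap(G')$.
\end{assumption}

Here $\Lap(G')$ is the Laplacian matrix. It has the degrees of $G'$ on its diagonal, the entry $-1$ for each pair of nodes adjacent in $G'$, and zeros elsewhere. Thus
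\begin{equation}\label{eq:Z}
\norm{Z^*\bm x}^2=\ip{\Lap(G')\bm x}{\bm x}=\sum_{(h,i)\in\E'}\norm{x_h-x_i}^2
\quad\text{for all }\bm x\in\Hi^n.
\end{equation}
Since $G'$ is connected, it follows that
\begin{equation}\label{eq:ker}
Z^*\bm x=0\iff\bm x=\one u\text{ for some }u\in\Hi.
\end{equation}
The case $\Hi=\R$ shows that the matrix $Z$ has rank $n-1$ and range $\{\one\}^\perp$.

Let $d_i^{\rm in}$ and $d_i^{\rm out}$ count the edges of $G$ that enter and leave node $i$, and put $d_i:=d_i^{\rm out}+d_i^{\rm in}>0$ and $\delta_i:=d_i^{\rm out}-d_i^{\rm in}$. Then $\sum_i\delta_i=0$ and $\delta_1=d_1>0$. Hence there is a unique $\al\in\R^{n-1}$ with
\begin{equation}\label{eq:alpha}
Z\al=\de,
\end{equation}
and $\al\neq0$. We also need the closed linear subspace
\begin{equation}\label{eq:E}
E:=\{\bm e\in\Hi^{n-1}\mid Z\bm e\in\U^\perp\}.
\end{equation}

\begin{remark}
In~\cite{ABCL} these objects are defined as $Z^\dagger\de$ and $Z^\dagger(\U^\perp\cap\Delta_n^\perp)$, where $Z^\dagger=(Z^*Z)^{-1}Z^*$ and $\Delta_n^\perp=\{\bm x\in\Hi^n\mid\one^*\bm x=0\}$. The definitions agree, as is noted there, because $Z^\dagger Z=I_{n-1}$, $ZZ^\dagger=I_n-\frac1n\one\one^*$ and $\one^*Z=0$.
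\end{remark}

\section{On the graph splitting algorithms}\label{sec:framework}

\subsection{Description of the two methods}

Every resolvent of the normal cone of $U_i$ equals $P_{U_i}$. For a relaxation parameter $\theta$ and a starting point $\bm v^0\in\Hi^{n-1}$, the \emph{reduced method}~\cite[Algorithm~2]{ABCL} therefore reads
\begin{equation}\label{eq:reduced}
\left\{\begin{aligned}
x_i^{k+1}&=P_{U_i}\Big(\frac1{d_i}(Z\bm v^k)_i+\frac2{d_i}\sum_{(h,i)\in\E}x_h^{k+1}\Big),\quad i=1,\ldots,n,\\
\bm v^{k+1}&=\bm v^k-\theta Z^*\bm x^{k+1}.
\end{aligned}\right.
\end{equation}
The \emph{full method}~\cite[Algorithm~1]{ABCL} starts from $(\bm w^0,\bm v^0)\in\Hi^n\times\Hi^{n-1}$ and reads
\begin{equation}\label{eq:full}
\left\{\begin{aligned}
x_i^{k+1}&=P_{U_i}\Big(\frac1{d_i}\big(\Lap(G')\bm w^k+Z\bm v^k\big)_i+\frac2{d_i}\sum_{(h,i)\in\E}x_h^{k+1}\Big),\quad i=1,\ldots,n,\\
\bm w^{k+1}&=(1-\theta)\bm w^k+\theta\bm x^{k+1},\\
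\bm v^{k+1}&=\bm v^k+\theta Z^*(\bm w^k-2\bm x^{k+1}).
\end{aligned}\right.
\end{equation}
As $h<i$ on every edge, the first line of~\eqref{eq:reduced} determines $x_1^{k+1},\ldots,x_n^{k+1}$ one after another, each as a continuous linear function of $\bm v^k$. This defines a continuous linear operator $X:\Hi^{n-1}\to\Hi^n$. With $S:=Z^*X$, the reduced method becomes
\[
\bm x^{k+1}=X\bm v^k,\qquad\bm v^{k+1}=(\Id-\theta S)\bm v^k.
\]

\subsection{Computing with the shadows}

\begin{lemma}\label{lem:key}
Let $\bm v\in\Hi^{n-1}$ and $u\in\Hi$.
\begin{enumerate}[label=(\roman*)]
\item\label{it:energy} $\ip{\bm v}{S\bm v}\geq\norm{S\bm v}^2$.
\item\label{it:equal} $X\bm v=\one u$ if and only if $u\in U$ and $\bm v-\al u\in E$.
\item\label{it:orth} If $u\in U$, then $\al u\perp E$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\bm x\in\Hi^n$, put $(B\bm x)_i:=d_ix_i-2\sum_{(h,i)\in\E}x_h$. Applying Fact~\ref{fact:proj} to each of the $n$ projections that define $X$, we obtain
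\begin{equation}\label{eq:system}
\bm x=X\bm v\iff\bm x\in\U\ \text{ and }\ Z\bm v-B\bm x\in\U^\perp.
\end{equation}

\ref{it:energy}: Let $\bm x=X\bm v$. By~\eqref{eq:system}, $\ip{\bm v}{S\bm v}=\ip{Z\bm v}{\bm x}=\ip{B\bm x}{\bm x}$. Moreover,
\begin{equation}\label{eq:B}
\ip{B\bm x}{\bm x}=\sum_{i=1}^nd_i\norm{x_i}^2-2\sum_{(h,i)\in\E}\ip{x_h}{x_i}=\sum_{(h,i)\in\E}\norm{x_h-x_i}^2.
\end{equation}
Since $\E'\subseteq\E$, this is at least $\norm{Z^*\bm x}^2=\norm{S\bm v}^2$ by~\eqref{eq:Z}.

\ref{it:equal}: Take $\bm x=\one u$ in~\eqref{eq:system}. As $d_i-2d_i^{\rm in}=\delta_i$, we have $B\one u=\de u=Z\al u$. The two conditions in~\eqref{eq:system} thus become $u\in U$ and $Z(\bm v-\al u)\in\U^\perp$.

\ref{it:orth}: The matrix $Z^*$ has rank $n-1$, so $\al=Z^*\bm\beta$ for some $\bm\beta\in\R^n$. If $u\in U$, then $\bm\beta u\in\U$, and hence $\ip{\al u}{\bm e}=\ip{\bm\beta u}{Z\bm e}=0$ for every $\bm e\in E$.
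\end{proof}

\section{Strong convergence for linear subspaces}\label{sec:linear}

\subsection{Limit points of the algorithms}

The next two results are Theorems~4.8 and~4.7 of~\cite{ABCL}, respectively.

\begin{theorem}[Strong convergence of the reduced method]\label{th:reduced}
Under Assumption~\ref{as:graphs}, let $\theta\in{]0,2[}$ and $\bm v^0\in\Hi^{n-1}$, and set
\[
\widetilde u:=\frac1{\norm{\al}^2}P_U(\al^*\bm v^0),\qquad\widetilde{\bm e}:=P_E\bm v^0.
\]
Then the iterates of~\eqref{eq:reduced} satisfy $\bm x^k\to\one\widetilde u$ and $\bm v^k\to\al\widetilde u+\widetilde{\bm e}$.
\end{theorem}

\begin{proof}
Put $R:=\Id-\theta S$ and $\bm r:=\bm v^0-\al\widetilde u-\widetilde{\bm e}$. By Lemma~\ref{lem:key}\ref{it:equal}, $X(\al\widetilde u+\widetilde{\bm e})=\one\widetilde u$, and so $S(\al\widetilde u+\widetilde{\bm e})=0$ by~\eqref{eq:ker}. Therefore
\[
\bm v^k=\al\widetilde u+\widetilde{\bm e}+R^k\bm r
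\quad\text{and}\quad
\bm x^{k+1}=\one\widetilde u+XR^k\bm r,
\]
and it suffices to prove that $R^k\bm r\to0$.

We first show that $\bm r\in\overline{\ran S}$. Let $\bm q\perp\ran S$. Lemma~\ref{lem:key}\ref{it:energy} gives $\norm{S\bm q}^2\leq\ip{\bm q}{S\bm q}=0$, so $X\bm q=\one u$ for some $u$, by~\eqref{eq:ker}. By Lemma~\ref{lem:key}\ref{it:equal}, $u\in U$ and $\bm q=\al u+\bm e$ with $\bm e\in E$. The products $\ip{\al\widetilde u}{\bm e}$ and $\ip{\widetilde{\bm e}}{\al u}$ vanish by Lemma~\ref{lem:key}\ref{it:orth}. Hence, by the choice of $\widetilde u$ and $\widetilde{\bm e}$,
\begin{equation}\label{eq:orth}
\ip{\bm r}{\al u+\bm e}=\ip{\al^*\bm v^0-\norm{\al}^2\widetilde u}{u}+\ip{\bm v^0-\widetilde{\bm e}}{\bm e}=0.
\end{equation}
Thus $\bm r\in(\ran S)^{\perp\perp}=\overline{\ran S}$.

Next, for every $\bm v\in\Hi^{n-1}$, Lemma~\ref{lem:key}\ref{it:energy} gives
\begin{equation}\label{eq:descent}
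\norm{R\bm v}^2=\norm{\bm v}^2-2\theta\ip{\bm v}{S\bm v}+\theta^2\norm{S\bm v}^2\leq\norm{\bm v}^2-\theta(2-\theta)\norm{S\bm v}^2.
\end{equation}
In particular, $\norm R\leq1$. Summing~\eqref{eq:descent} along $\bm v,R\bm v,R^2\bm v,\ldots$ shows that $\sum_k\norm{SR^k\bm v}^2$ is finite, so $R^kS\bm v=SR^k\bm v\to0$. Since $\norm{R^k\bm r}\leq\norm{\bm r-S\bm v}+\norm{R^kS\bm v}$, we conclude that
\[
\limsup_{k\to\infty}\norm{R^k\bm r}\leq\inf_{\bm v\in\Hi^{n-1}}\norm{\bm r-S\bm v}=0.\qedhere
\]
\end{proof}

\begin{theorem}[Strong convergence of the full method]\label{th:full}
Under Assumption~\ref{as:graphs}, let $\theta\in{]0,2[}$ and $(\bm w^0,\bm v^0)\in\Hi^n\times\Hi^{n-1}$, and set
\[
\overline u:=\frac1{\norm{\al}^2}P_U(\de^*\bm w^0+\al^*\bm v^0),\qquad\overline{\bm e}:=P_E(Z^*\bm w^0+\bm v^0).
\]
Then the iterates of~\eqref{eq:full} satisfy $\bm x^k\to\one\overline u$, $\bm w^k\to\one\overline u$ and $\bm v^k\to\al\overline u+\overline{\bm e}$.
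\end{theorem}

\begin{proof}
Put $\bm y^k:=Z^*\bm w^k+\bm v^k$. Since $\Lap(G')=ZZ^*$, the first line of~\eqref{eq:full} says that $\bm x^{k+1}=X\bm y^k$. The other two lines give $\bm y^{k+1}=\bm y^k-\theta Z^*\bm x^{k+1}$. This is the reduced method started at $\bm y^0$, and $\al^*\bm y^0=\de^*\bm w^0+\al^*\bm v^0$ by~\eqref{eq:alpha}. Theorem~\ref{th:reduced} yields $\bm x^k\to\one\overline u$ and $\bm y^k\to\al\overline u+\overline{\bm e}$.

The numbers $a_k:=\norm{\bm w^k-\one\overline u}$ and $b_k:=\norm{\bm x^{k+1}-\one\overline u}$ satisfy
\begin{equation}\label{eq:w}
a_{k+1}\leq|1-\theta|\,a_k+\theta b_k,
\end{equation}
where $|1-\theta|<1$ and $b_k\to0$. Hence $(a_k)$ is bounded, and its upper limit $\ell$ satisfies $\ell\leq|1-\theta|\,\ell$, so $\ell=0$. Finally, $Z^*\bm w^k\to Z^*\one\overline u=0$, and thus $\bm v^k=\bm y^k-Z^*\bm w^k\to\al\overline u+\overline{\bm e}$.
\end{proof}

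This completes the proof of the main results. The rest of the section gives some complements.

\subsection{Consequences for the fixed points}

For $\theta=1$, one step of~\eqref{eq:reduced} and one step of~\eqref{eq:full} are given by the operators
\[
\widetilde{\mathcal T}:=\Id-S
\quad\text{and}\quad
\mathcal T(\bm w,\bm v):=\big(\bm x,\bm v+Z^*(\bm w-2\bm x)\big),\text{ where }\bm x=X(Z^*\bm w+\bm v).
\]
The preconditioner $\mathcal M$ of~\cite{ABCL} induces the seminorm $\norm{(\bm w,\bm v)}_{\mathcal M}:=\norm{Z^*\bm w+\bm v}$. We can now read off \cite[Proposition~4.3, Theorem~4.4 and Corollary~4.6]{ABCL}.

\begin{corollary}[Fixed points and projections]\label{cor:fix}
We have
\[
\Fix\widetilde{\mathcal T}=\al U\oplus E
\quad\text{and}\quad
\Fix\mathcal T=\{(\one u,\al u+\bm e)\mid u\in U,\ \bm e\in E\}.
\]
The limit of $(\bm v^k)$ in Theorem~\ref{th:reduced} is the projection of $\bm v^0$ onto $\Fix\widetilde{\mathcal T}$. The limit of $(\bm w^k,\bm v^k)$ in Theorem~\ref{th:full} is the unique point of $\Fix\mathcal T$ nearest to $(\bm w^0,\bm v^0)$ for $\norm{\cdot}_{\mathcal M}$.
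\end{corollary}

\begin{proof}
By~\eqref{eq:ker}, $\widetilde{\mathcal T}$ fixes $\bm v$ exactly when $X\bm v=\one u$ for some $u$. Likewise, $\mathcal T$ fixes $(\bm w,\bm v)$ exactly when $\bm x=\bm w$ and $Z^*\bm w=0$, that is, when $\bm w=X\bm v=\one u$ for some $u$. Both descriptions now follow from Lemma~\ref{lem:key}. Identity~\eqref{eq:orth} holds for all $u\in U$ and $\bm e\in E$, which proves the first projection formula. The $\mathcal M$-distance from $(\bm w^0,\bm v^0)$ to $(\one u,\al u+\bm e)$ is $\norm{\bm y^0-\al u-\bm e}$, where $\bm y^0=Z^*\bm w^0+\bm v^0$. By the first formula, it is minimal exactly when $\al u+\bm e=\al\overline u+\overline{\bm e}$. As $\al U\perp E$ and $\al\neq0$, this means that $u=\overline u$ and $\bm e=\overline{\bm e}$.
\end{proof}

\begin{remark}
The fixed points for arbitrary maximally monotone operators $A_i$, described in~\cite[Section~3.2]{ABCL}, are found in the same way. There $P_{U_i}$ is replaced by the resolvent $(\Id+A_i/d_i)^{-1}$, and the right-hand side of~\eqref{eq:system} becomes $Z\bm v-B\bm x\in A_1(x_1)\times\cdots\times A_n(x_n)$. The first two sentences of the last proof do not use linearity. Hence $\Fix\mathcal T$ consists of the pairs $(\one u,\bm v)$ with $Z(\bm v-\al u)\in A_1(u)\times\cdots\times A_n(u)$, and $\Fix\widetilde{\mathcal T}$ consists of their second components.
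\end{remark}

\subsection{Variable relaxation parameters}

The strong convergence theorems of~\cite{ABCL} assume a constant parameter, but the argument above also handles a variable one. For the reduced method, such an extension is already available from~\cite{BBG,DTT}.

\begin{proposition}\label{prop:variable}
Replace $\theta$ at step $k$ by $\theta_k\in[0,2]$, where $\sum_k\theta_k(2-\theta_k)=+\infty$.
\begin{enumerate}[label=(\roman*)]
\item\label{it:var1} The conclusions of Theorem~\ref{th:reduced} still hold, and so does $\bm x^k\to\one\overline u$ in Theorem~\ref{th:full}.
\item\label{it:var2} If also $\sup_k\theta_k<2$, then all conclusions of Theorem~\ref{th:full} still hold.
\end{enumerate}
\end{proposition}

\begin{proof}
\ref{it:var1}: Replace $R^k$ by $R_k:=(\Id-\theta_{k-1}S)\cdots(\Id-\theta_0S)$, with $R_0:=\Id$. By~\eqref{eq:descent}, each factor has norm at most $1$ and $\sum_k\theta_k(2-\theta_k)\norm{SR_k\bm v}^2\leq\norm{\bm v}^2$. The sequence $\norm{SR_k\bm v}=\norm{R_kS\bm v}$ is nonincreasing, so it tends to $0$. The rest of the proof of Theorem~\ref{th:reduced} and the first paragraph of the proof of Theorem~\ref{th:full} are unchanged.

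\ref{it:var2}: Only $a_k\to0$ remains to be shown. Put $\mu_k:=1-|1-\theta_k|\in[0,1]$. Since $\mu_k\geq\theta_k(2-\theta_k)/2$, we have $\sum_k\mu_k=+\infty$ and $\theta_k\leq c\mu_k$, where $c:=2/(2-\sup_j\theta_j)$. Let $\varepsilon>0$. For all large $k$ we have $cb_k\leq\varepsilon$, and then~\eqref{eq:w} gives $a_{k+1}-\varepsilon\leq(1-\mu_k)(a_k-\varepsilon)$. Iterating this inequality yields $\limsup_ka_k\leq\varepsilon$.
\end{proof}

\begin{example}[Douglas--Rachford]\label{ex:DR}
The extra hypothesis in~\ref{it:var2} cannot simply be omitted. Take $n=2$, $Z=(1,-1)^*$, $\Hi=U_1=\R$ and $U_2=\{0\}$, so that $Xy=(y,0)$. The full method gives
\[
y^{k+1}=(1-\theta_k)y^k\quad\text{and}\quad w_1^{k+1}=(1-\theta_k)w_1^k+\theta_ky^k.
\]
Let $\theta_k=2-\frac1{k+2}$, for which $\sum_k\theta_k(2-\theta_k)=+\infty$, and start from $\bm w^0=0$ and $v^0=1$. By induction,
\[
y^k=\frac{(-1)^k}{k+1}\quad\text{and}\quad w_1^k=\frac{(-1)^{k+1}}{k+1}\Big(2k+\sum_{j=1}^k\frac1j\Big).
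\]
Thus $(w_1^k)$ has the two cluster points $2$ and $-2$.
\end{example}

\section{Conclusions}\label{sec:concl}

The convergence theorems of~\cite{ABCL} can be proved from the linear system~\eqref{eq:system} and the projection theorem. The system is used in two ways:
\begin{itemize}
\item Pairing it with its own solution gives a sum of squares over the edges. This drives the iterates to zero on $\overline{\ran S}$ and forces equal shadows on $(\ran S)^\perp$.
\item Substituting equal shadows into it produces the vector $\al$ and the subspace $E$, and hence the formulas for the limits.
\end{itemize}
The same argument recovers the fixed point sets and their projections. It also covers variable relaxation parameters, under an extra condition for the governing sequences of the full method.

\end{document}
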